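# Cross-Validated Kernel Estimation of Marginal Effects in the Presence of Continuous and Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal effects are often computed by differentiating a kernel estimate whose smoothing parameters were chosen by cross-validating the fit. We determine when this is valid for the estimator of Racine & Li (2000) with a categorical response, a Gaussian kernel and leave-one-out least squares cross-validation. The continuous covariates are bounded and the categorical cells overlap. The choice probabilities are Lipschitz, bounded away from zero and not identically uniform.

If the ratio of the largest to the smallest bandwidth stays bounded, the gradient is consistent in mean absolute error for every covariate density, however irregular. With two or more continuous covariates, the restriction is necessary for such a guarantee. If the search lets the ratio grow at any rate, there is a uniform design on a bounded set for which the true gradient is zero almost everywhere and the error diverges along a subsequence. Under the usual unrestricted search it diverges at a polynomial rate. The Lipschitz condition cannot be replaced by any weaker concave modulus of continuity.

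## 1 Introduction

In a study of discrete choice, the quantity of interest is often the response of a probability to a covariate, such as the response of labor force participation to the wage. A misspecified Logit model may predict tolerably and still give a badly distorted response. Racine & Li (2000) proposed a nonparametric alternative. They combine the categorical kernel of Aitchison & Aitken (1976) with a continuous kernel, select all smoothing parameters by cross-validation, and differentiate the result. They count consistent gradient estimation among the main features of the method, but their theorem concerns only the fitted distribution.

The missing step is delicate, because the criterion never sees the gradient. With $p$ continuous covariates and bandwidth $h$, the fit has variance of order $1/(nh^p)$ and its gradient has variance of order $1/(nh^{p+2})$. For a Lipschitz probability the usual bound on the bias is of order $h$. Balancing bias and variance then gives $nh^{p+2}\asymp1$, exactly the order at which the noise in the gradient fails to vanish. Cross-validation also pools categorical cells, and the pooling weights depend on the covariate density, which may have no derivative at all.

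This paper settles the question for a categorical response, the case in all of Racine & Li's applications and simulations. We assume bounded covariates, overlapping cells, and nondegenerate Lipschitz probabilities. Theorem 2.1 shows that the cross-validated gradient is consistent whenever the selected bandwidths are within a bounded factor of one another. The density of the covariates is unrestricted. Mass points and functional relations among covariates are also allowed, in which case the result covers the directions in which the covariates vary. The bandwidth condition can be imposed on the search or checked after an unrestricted search.

Theorem 3.1 shows that the conclusion can fail if either the bandwidth condition or the Lipschitz condition is relaxed. The first failure comes from a celebrated property of the method. Cross-validation can improve the fit by giving one covariate a very large bandwidth and another a very small one, and this can make the estimated marginal effect of the second diverge.

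Related work includes Härdle & Marron (1985), Racine & Li (2004), Hall, Racine & Li (2004) and Hall, Li & Racine (2007), who study cross-validated smoothing parameters under smoothness conditions on the covariate density. Stone (1982) shows that within a known smoothness class one order of bandwidth serves both a function and its derivatives. Rice (1986), Müller, Stadtmüller & Schmitt (1987) and Henderson, Li, Parmeter & Yao (2015) construct separate selectors for derivatives of smooth functions. Aswani, Bickel & Tomlin (2011) estimate derivatives on smooth manifolds with prescribed bandwidths. Conn & Li (2019) treat cross-validated bandwidth matrices, and Schafgans & Zinde-Walsh (2026) treat nonsmooth and singular designs, in both cases for the regression function itself. We know of no earlier consistency theorem for the cross-validated gradient without smoothness of the design, and of no earlier example of its failure for a Lipschitz target.

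Section 2 describes the estimator and proves consistency, Section 3 gives the counterexamples, and Section 4 concludes. Supporting lemmas are proved in Appendix A.

## 2 Estimating a Gradient With Mixed Categorical and Continuous Data

### 2.1 Background and Notation

Let $X=(U,S)$, where $U\in\mathbb R^p$ and $S$ is a vector of $q\ge0$ categorical variables. Let $Y\in\{0,\dots,J-1\}$ with $J\ge2$. A *cell* is a value of $S$ having positive probability. We write $P$ for the law of $X$, $P_n$ for its empirical law, and $\mu$ for the law of $U$. Put $\mu_s(\cdot)=\Pr(U\in\cdot,S=s)$ and $e_s=d\mu_s/d\mu$.

Let $g(x)$ be the vector of conditional probabilities $g(y|x)$. It is convenient to center the response:
$$Z=\big(1\{Y=y\}-1/J\big)_{y},\qquad m(x)=E[Z|X=x]=g(x)-1/J .$$
Gradients are taken with respect to $u$. Positive constants $c,C$ may change from line to line. They may depend on the distribution and on the number $\kappa$ below, but not on $n$ or on the smoothing parameters.

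### 2.2 The Hybrid Kernel and the Cross-Validation Criterion

Let $H=\operatorname{diag}(h_1,\dots,h_p)$, $h=\min_th_t$ and $\phi_H(u)=\exp(-|H^{-1}u|^2/2)$. Up to a factor that cancels, the product kernel is
$$K(x,x')=\phi_H(u-u')\,\ell(s,s'),\qquad \ell(s,s')=\prod_{t:\,s_t\ne s_t'}\ell_t,\qquad \ell_t\in[0,1].$$
Here $\ell_t=0$ splits the sample on $S_t$, and $\ell_t=1$ ignores $S_t$. The Aitchison–Aitken kernel for the response multiplies $Z$ by a number $\rho\in[0,1]$. With $\theta=(h_1,\dots,h_p,\ell_1,\dots,\ell_q,\rho)$, the estimator is $\hat g_\theta=1/J+\hat m_\theta$, where
$$\hat m_\theta(x)=\rho\,\frac{\sum_jK(x,X_j)Z_j}{\sum_jK(x,X_j)},\qquad 0/0=0 .$$
Its population counterpart is
$$\bar m_\theta(x)=\rho\int m(x')\,w(x,dx'),\qquad w(x,dx')=\frac{K(x,x')P(dx')}{D(x)},\qquad D(x)=\int K(x,x')P(dx').$$

Let $w_{ii}=0$ and $w_{ij}=K(X_i,X_j)/\sum_{l\ne i}K(X_i,X_l)$ for $j\neq i$. Up to an additive constant, the least squares criterion is
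$$CV(\theta)=\frac1n\sum_i\Big|Z_i-\rho\sum_jw_{ij}Z_j\Big|^2 .$$
This is Equation (15) of Racine & Li (2000) in the leave-one-out form of Hall, Racine & Li (2004). Let $\hat\theta$ be a measurable minimizer over
$$\Theta_n=\{\theta:\ 1/n\le h_t\le n,\ \max_th_t/\min_th_t\le\kappa_n\},\qquad \kappa_n\in[1,\infty].$$
The usual search has $\kappa_n=\infty$. The parameters $\ell_t$ and $\rho$ always range over $[0,1]$. We disregard the event that some cell is observed fewer than twice, since its probability tends to zero.

Three further quantities are needed:
$$B(\theta)=\sum_i\Big|m(X_i)-\rho\sum_jw_{ij}m(X_j)\Big|^2,\qquad V(\theta)=\rho^2\sum_{i,j}w_{ij}^2,$$
$$R_n=\inf_{\theta\in\Theta_n}E\int|\hat g^{(n-1)}_\theta-g|^2dP+\frac{\log^2n}{n},$$
where $\hat g^{(n-1)}_\theta$ uses $n-1$ observations. Thus $R_n$ is essentially the best attainable risk of the fit.

### 2.3 Consistency of the Cross-Validated Gradient

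**Assumption (A1)** (i) The observations are i.i.d. (ii) The law $\mu$ is carried by finitely many disjoint bounded Borel sets $G_l$ of positive probability. Each $G_l$ lies in a rotated Lipschitz graph of dimension $k_l\in\{0,\dots,p\}$, and on $G_l$ the law $\mu$ has a density with respect to $k_l$-dimensional surface measure. Also $k=\max_lk_l\ge1$. (iii) For every cell, $e_s>0$ $\mu$-almost everywhere.

**Assumption (A2)** The function $g(u,s)$ is Lipschitz in $u\in\mathbb R^p$. For some $\delta>0$ we have $g(y|x)\ge\delta$ for all $y$ and $x$. Finally, $m(X)$ is not almost surely zero.

Condition (A1)(ii) holds with $k=p$ whenever $U$ is bounded and has a density. That density may be unbounded, may vanish on an arbitrary set, and may be nowhere continuous.

In general, let $\Pi(u)$ be the projection onto the tangent space of the graph containing $G_l\ni u$, and let $\nabla g=\nabla m$ denote the gradient along that graph. Both exist $\mu$-almost everywhere by Rademacher's theorem. When $U$ has a density, $\Pi=I$ and $\nabla g$ is the ordinary gradient. The losses are
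$$\mathcal L(\theta)=\int|\Pi\nabla\hat g_\theta-\nabla g|\,dP,\qquad \mathcal L_n(\theta)=\int|\Pi\nabla\hat g_\theta-\nabla g|\,dP_n .$$

**Theorem 2.1** *Assume (A1) and (A2), and let $(\kappa_n)$ be arbitrary. Fix $\kappa<\infty$, and let $I_n$ be the indicator that $\max_t\hat h_t/\min_t\hat h_t\le\kappa$. Then*

(i) $I_n\mathcal L(\hat\theta)=o_p(1)$ *and* $I_n\mathcal L_n(\hat\theta)=o_p(1)$;

(ii) $R_n=o(n^{-2/(k+2)})$, *and*
$$I_n\int|\hat g_{\hat\theta}-g|^2dP=O_p(R_n),\qquad I_n\int|\nabla\hat m_{\hat\theta}-\nabla\bar m_{\hat\theta}|\,dP=O_p\big(n^{1/k}R_n^{1/2+1/k}\big).$$

The last bound concerns the sampling error of the gradient and not its bias. If $R_n=O(n^{-2\beta/(2\beta+k)})$, it is of order $n^{-(\beta-1)/(2\beta+k)}$, the optimal rate for a first derivative in Stone (1982).

**Proof:** Put $r_n=n^{-1/(k+2)}$. Let $N(b)$ be the number of boxes of positive $\mu$-measure in the grid with side $b$. By (A1), $N(b)\le Cb^{-k}$ for $b\le1$.

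*Step 1: the fit beats the Lipschitz rate.* Take $H=Ar_nI$, all $\ell_t=0$, and $\rho=1$. By Lemma A.6(c) the squared bias is $o(r_n^2)$. By Lemma A.3 the mean squared sampling error is at most $CA^{-k}r_n^2$. Since $A$ is arbitrary, $R_n=o(r_n^2)$.

Lemma A.4 gives
$$B(\hat\theta)+V(\hat\theta)=O_p(nR_n).\tag{1}$$
The $i$th term of $B(\hat\theta)$ is at least $(|m(X_i)|-\hat\rho)_+^2$, and $E|m(X)|>0$. Hence $\hat\rho\ge c$ with probability tending to one, and $\sum_{i,j}w_{ij}^2=O_p(nR_n)$ at $\hat\theta$.

*Step 2: the bandwidth is large enough.* Fix $\eta>0$ and put $b=\alpha(nR_n)^{-1/k}$. Then $b\to0$, $nb^k\to\infty$ and $b/r_n\to\infty$. By Step 1 and Lemma A.5(ii), we can choose $\alpha>0$ so that
$$\limsup_n\Pr(I_n=1,\ \hat h<2b)\le\eta .$$
It therefore suffices to work on the event $\{I_n=1,\ \hat h\ge2b\}$.

Apply Lemma A.3 at scale $b$. Then $\chi^2=O_p(R_n)$, and
$$\chi/\hat h=O_p\big(n^{1/k}R_n^{1/2+1/k}\big)=o_p(1).$$
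This proves the last bound in (ii). It also shows that the sampling error of the gradient is $o_p(1)$ in $L^1(P_n)$.

*Step 3: the bias of the fit is small relative to the bandwidth.* Call a grid box crossed with a cell a *block*. Restoring the $i$th observation to the average $\sum_jw_{ij}m(X_j)$ changes it by at most $C/\nu_i$, where $\nu_i$ counts the observations in the block of $X_i$. Moreover $\sum_i\nu_i^{-2}\le CN(b)$.

Combine this with (1) and with Lemma A.3 for the responses $m(X_j)$. We obtain $\int|\bar m_{\hat\theta}-m|^2dP_n=O_p(R_n)$, and then Lemma A.2 gives
$$\int|\bar m_{\hat\theta}-m|^2dP=O_p(R_n).\tag{2}$$
With Lemma A.3 this completes (ii).

*Step 4: the bias of the gradient vanishes.* For large $n$ we have $\min(\hat h,1)\ge r_n$. So (2) implies $\|\bar m_{\hat\theta}-m\|_{L^2(P)}=o_p(\min(\hat h,1))$. Lemma A.7 yields
$$\int|\Pi\nabla\bar m_{\hat\theta}-\nabla m|\,dP=o_p(1).$$
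By Lemma A.2 the same holds with $P_n$, because $r_n^{-2}\log n/n\to0$. Together with Step 2, this proves (i). ∎

The theorem covers both kinds of effect defined in Section 3 of Racine & Li (2000).

**Corollary 2.1** *Assume (A1) and (A2), and suppose that $p=1$ or that $\kappa_n$ is bounded. Then*
$$\frac1n\sum_i\Pi(U_i)\nabla\hat g_{\hat\theta}(X_i)\to E\nabla g(X)\quad\text{in probability.}$$
*For any cells $s,s'$, the $L^1(\mu)$ distance between $\hat g_{\hat\theta}(\cdot,s)-\hat g_{\hat\theta}(\cdot,s')$ and $g(\cdot,s)-g(\cdot,s')$ is $o_p(1)$.*

**Proof:** Here $I_n=1$ for a suitable $\kappa$. The first claim follows from Theorem 2.1(i) and the law of large numbers. The second follows from Theorem 2.1(ii), since the errors are bounded and $\mu\ll\mu_s$ for every cell. ∎

## 3 Failure of the Cross-Validated Gradient

**Theorem 3.1** *Let $J=2$ and $q=0$.*

(i) *Suppose $p\ge2$ and $\limsup\kappa_n=\infty$. There is a distribution satisfying (A1) and (A2), with $U$ uniform on a bounded set and $\nabla g(U)=0$ almost surely, such that $\mathcal L(\hat\theta)\to\infty$ in probability along a subsequence. If $\kappa_n\equiv\infty$, then along that subsequence, with probability tending to one,*
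$$\mathcal L(\hat\theta)\ge c\,n^{(p-1)/(4p+8)} .$$

(ii) *Suppose $p\ge1$ and $\kappa_n$ is bounded. Let $\omega$ be increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Then a distribution as in the first claim of (i) exists if the Lipschitz condition is replaced by $|g(1|u)-g(1|u')|\le\omega(|u-u'|)$.*

For $p\ge2$, therefore, the cross-validated gradient is consistent for all distributions satisfying (A1) and (A2) **if and only if** $\limsup\kappa_n<\infty$.

### 3.1 Estimates for Uniform Designs

In this section we identify $Z$ and $m$ with their coordinates for $y=1$. The covariate $U$ is uniform on a set $G$ consisting of $G_0=[-2,-1]\times[0,1]^{p-1}$ and a bounded subset of $[0,\infty)\times[0,1]^{p-1}$. On $G_0$ we take $m=0$. Put
$$r=n^{-1/(p+2)},\qquad a=\prod_t\min(h_t,1).$$

**Lemma 3.1** *Let $A\subset G$ be a Borel set, which may depend on $n$. With probability tending to one, the following hold for all $\theta$ with $h\ge1/n$.*

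(a) $\sum_{i,j}w_{ij}^2\ge c/\max(a,r^{p+1})$.

(b) *If $a\ge r^{p+1}$, then for every $i$,*
$$\sum_jw_{ij}1\{U_j\in A\}\ge \frac ca\,\mu\{u\in A:|u_t-U_{it}|\le10h_t\text{ for all }t\}-C\sqrt{r\log n}.$$

(c) *If $a\ge r^{p+1}$, $h_1\le r$ and $\nabla g=0$ inside $G_0$, then $\mathcal L(\theta)\ge c\rho/(h_1\sqrt{na})$.*

**Proof:** Suppose first that $a\ge r^{p+1}$, so that $na\ge1/r$. Consider the sums over $j$ of
$$\phi_H,\quad \phi_H^2,\quad \phi_H1\{U_j\in A\},\quad \phi_HZ_j,\quad h_1\partial_1\phi_H,$$
with the kernel evaluated at $u-U_j$. The summands are bounded and have second moments at most $Ca$. They are Lipschitz in $u$ and in the $1/h_t$, with constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size shows that all five sums are within $C\sqrt{na\log n}$ of their means, uniformly in $u\in G$ and $H$.

The mean of the first sum is at most $Cna$. For $u\in G_0$, the means of the first two are at least $cna$. This proves (b), and it proves (a) when $a\ge r^{p+1}$. For smaller $a$, enlarge all bandwidths by a common factor until $a=r^{p+1}$ and use Lemma A.5(i).

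For (c), let $G'=[-7/4,-5/4]\times[0,1]^{p-1}$, and write $F=\sum_j\phi_H(u-U_j)Z_j$ and $F_0=\sum_j\phi_H(u-U_j)$. On $G'$ the means of $F$, $\partial_1F$ and $\partial_1F_0$ are smaller than any power of $1/n$. For the last of these we use the constancy of the density on $G_0$. The quotient rule now gives
$$|\partial_1(F/F_0)|\ge\frac{c\,|h_1\partial_1F|-C\log n}{h_1na}\qquad\text{on }G'.$$

The variable $h_1\partial_1F(u)$ has second moment at least $cna$ and fourth moment at most $C(na)^2$. By Hölder's inequality, its absolute mean is at least $c\sqrt{na}$.

Changing one observation changes $\int_{G'}|h_1\partial_1F|\,du$ by at most $Ca$. By the bounded differences inequality on the same grid, this integral is uniformly within $Ca\sqrt{n\log n}$ of its mean. Since $a\le r$, both that quantity and $\log n$ are $o(\sqrt{na})$. This proves (c). ∎

### 3.2 Proof of Theorem 3.1

For $b>0$ let $E_b=\bigcup_{i\in\mathbb Z}[4ib,(4i+1)b]$ and $E_b'=E_b+2b$. These two sets are at distance $b$.

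*Construction for (i).* Choose sample sizes $n=n_j$ along which $\kappa_n\to\infty$. At stage $j$ put
$$\epsilon=2^{-j},\qquad L=\min\{\kappa_n^{(p-1)/(p+1)},\,r^{-(p-1)/2}\},\qquad \tau=r/L,\qquad \zeta=rL^{2/(p-1)} .$$
Then
$$\zeta\le1,\qquad \zeta/\tau\le\kappa_n,\qquad \tau\zeta^{p-1}=r^pL,\qquad \tau\ge n^{-1/2}.\tag{3}$$
Using subscripts for stages, take the $n_j$ so sparse that $L_j$ increases, $L_j\ge2^{j^2}$, $r_j\le\epsilon_j^4/100$ and $r_{j+1}\le\tau_j$.

On the positive first axis, place $p$ intervals $T_{j1},\dots,T_{jp}$ of length $\epsilon_j$ for each stage in turn. Follow each by a gap of length $\epsilon_j$. Inside the slab $T_{jl}\times[0,1]^{p-1}$ define
$$O_{j1}=\{u_1\in E_{r}\},\qquad A_{j1}=\{u_1\in E'_{r}\},$$
$$O_{jl}=\{u_1\in E_{\tau},\ u_l\in E_{r}\},\qquad A_{jl}=\{u_1\in E'_{\tau},\ u_l\in E'_{r}\}\qquad(l\ge2).$$
Let $G$ be the union of $G_0$ and all these sets. Put $m=r_j$ on $A_{jl}$, and $m=0$ elsewhere on $G$.

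A point of $A_{jl}$ is at distance at least $r_j$ from every point of $G$ where $m$ takes another value. So $m$ is Lipschitz on $G$, and it has a Lipschitz extension with values in $[0,1/4]$. Assumptions (A1) and (A2) hold, and $\nabla g(U)=0$ almost surely.

*An unequal choice of bandwidths fits well.* On $G$ the function $m$ depends only on $u_1$. At stage $j$,
$$|m(u)-m(u')|\le L|u_1-u_1'|\,1\{|u_1-u_1'|\ge\tau\}+\tau .\tag{4}$$
The first term covers the stages up to $j$, and the second covers the later ones.

Let $M=\log L$, and take $\rho=1$, $h_1=\tau/M$ and $h_l=\zeta/M$ for $l\ge2$. By (3) this choice lies in $\Theta_n$ for large $j$. By (4) and Lemma A.1(ii), its squared bias is at most $Cr^2e^{-M^2/4}+C\tau^2$. By Lemma A.3, its mean squared sampling error is at most $CM^p/(n\tau\zeta^{p-1})=CM^pr^2/L$. Also $\log^2n/n=o(r^2/L)$. Lemma A.4 therefore gives
$$B(\hat\theta)+V(\hat\theta)=O_p(nr^2M^p/L).\tag{5}$$
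All remaining statements hold with probability tending to one along the subsequence. As in Step 1 of Theorem 2.1, $\hat\rho\ge c$.

*Cross-validation must make $\hat h_1$ small.* Since $nr^2=r^{-p}$, Lemma 3.1(a) and (5) give $\hat a>r^p$. Hence some bandwidth exceeds $r$.

Suppose that $\hat h_1>\tau$. Take $l=1$ if $\hat h_1>r$, and otherwise take $l\ge2$ with $\hat h_l>r$. For $U_i\in O_{jl}$, the window in Lemma 3.1(b) spans at least two periods of each stripe pattern defining $A_{jl}$. It therefore meets $A_{jl}$ in a set of measure at least $c\epsilon\hat a$.

Now $\sqrt{r\log n}=o(\epsilon)$ and $m\ge0$. So $\sum_{i'}w_{ii'}m(X_{i'})\ge c\epsilon r$, whereas $m(X_i)=0$. At least $cn\epsilon$ observations lie in $O_{jl}$. Consequently $B(\hat\theta)\ge cn\epsilon^3r^2$. This contradicts (5), because $\epsilon^3L/M^p\to\infty$. Thus $\hat h_1\le\tau$.

*The gradient diverges.* By the definition of $L$, either $\zeta=1$ or $\zeta=\kappa_n\tau$. In both cases $\min(\hat h_l,1)\le\zeta$ for $l\ge2$. Hence
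$$n\hat h_1^2\hat a\le n\tau^3\zeta^{p-1}=1/L ,$$
and Lemma 3.1(c) gives $\mathcal L(\hat\theta)\ge c\sqrt L$. When $\kappa_n\equiv\infty$ we have $L=n^{(p-1)/(2p+4)}$. This proves (i).

*Proof of (ii).* Now put $L=2^{j^2}$, $\tau=r/L$ and $\sigma=L^{p+2}\tau$. Use one slab per stage, with $O_j=\{u_1\in E_\tau\}$ and $A_j=\{u_1\in E_\tau'\}$. Put $m=\sigma_j$ on $A_j$, and $m=0$ elsewhere on $G$. Choose the $n_j$ so large that
$$\sigma_j\le\min\{\omega(\tau_j),1/4\},\qquad \sigma_{j+1}\le\tau_j,\qquad r_j\le\min\{\epsilon_j^4/100,\ L_j^{-p-1}\}.$$
Then $m$ has modulus $\omega$ on $G$, and it has an extension with that modulus and values in $[0,1/4]$. Inequality (4) holds with $L^{p+2}$ in place of $L$.

Taking every bandwidth equal to $\tau/M$ gives, as before,
$$B(\hat\theta)+V(\hat\theta)=O_p(nr^2M^pL^p).$$
Lemma 3.1(a) then gives $\hat a>r^{p+1}$. If $\hat h_1>\tau$, Lemma 3.1(b) gives $B(\hat\theta)\ge cn\epsilon^3\sigma^2=cn\epsilon^3L^{2p+2}r^2$, a contradiction. So all bandwidths are at most $C\tau$. By Lemma 3.1(c),
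$$\mathcal L(\hat\theta)\ge c\,(n\tau^{p+2})^{-1/2}=cL^{(p+2)/2}\to\infty .\qquad∎$$

## 4 Conclusion

Under (A1) and (A2), a criterion that looks only at the fit also delivers consistent marginal effects, provided the continuous bandwidths are comparable. No smoothness of the covariate density is needed, and the categorical smoothing parameters may be chosen freely. With one continuous covariate, this justifies the leave-one-out procedure as it stands.

With several continuous covariates, the unrestricted procedure can produce divergent marginal effects. A fixed bound on the bandwidth ratio removes the problem, at the price of preventing some continuous covariates from being smoothed out while others are retained. The counterexamples have disconnected supports and do not conflict with the theory for smooth designs. We have not treated continuous responses or unbounded covariates, and we give no rate for the bias of the gradient.

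## A Supporting Lemmas

Throughout, the data are i.i.d. and $U$ is bounded. Other assumptions are stated where needed. We write $\xi=|H^{-1}(u-u')|$. Differentiating the weights gives
$$\nabla\bar m_\theta(x)=\rho\operatorname{Cov}_{w(x,\cdot)}\big(H^{-2}U',\,m(X')\big),\tag{6}$$
and an analogous formula holds for $\hat m_\theta$. Both gradients are therefore bounded by $C/h^2$.

### A.1 Covering and Sampling Error

Consider the grid of boxes with sides $b=(b_1,\dots,b_p)$. As before, a block is a box crossed with a cell, and $N(b)$ counts the boxes of positive $\mu$-measure. A measure $\tilde P$ is *admissible* at scale $b$ if $\tilde P(Q)\le2P(Q)$ for every block $Q$. The law $P$ is admissible at every scale.

The first lemma is a version of the covering inequality in Devroye & Krzyżak (1989).

**Lemma A.1** (i) *If $\tilde P$ is admissible at a scale $b$ with $b_t\le h_t$ for all $t$, then for every $u'\in\mathbb R^p$,*
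$$\int\frac{e^{-\xi^2/8}}{D(x)}\,\tilde P(dx)\le C .$$

(ii) *Let $\Gamma(dx,dx')=P(dx)w(x,dx')$. Then $\int e^{3\xi^2/8}d\Gamma\le C$. As $\max_th_t\to0$, we have $\int|F(u)-F(u')|\,d\Gamma\to0$ for every bounded Borel function $F$.*

**Proof:** Merge boxes so that their sides lie in $[h_t/2,h_t]$. On each resulting block $Q$ we have $D\ge e^{-p/2}P(Q)$. So the integral in (i) is at most $C\sum_Q\sup_Qe^{-\xi^2/8}\le C$.

By (i) and Fubini's theorem, $\int e^{3\xi^2/8}|F(u')|\,d\Gamma\le C\int|F|\,d\mu$. This proves the first claim in (ii). The second follows from the first when $F$ is Lipschitz, and in general by approximation in $L^1(\mu)$. ∎

**Lemma A.2** *Any set of parameters with $h\ge1/n$ has a nonrandom subset of at most $n^C$ points with the following property. Every parameter has a representative in the subset at which $\bar m$, $\nabla\bar m$ (uniformly on the support) and each row of $(\rho w_{ij})$ (in $\ell^1$) differ by at most $n^{-5}$.*

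*Under (A1) and (A2), with probability tending to one, for all $\theta\in\Theta_n$,*
$$\int|\bar m_\theta-m|^2dP\le2\int|\bar m_\theta-m|^2dP_n+\frac{C\log n}n,$$
*and for all $\theta\in\Theta_n$ with $h\ge r_n=n^{-1/(k+2)}$,*
$$\int|\Pi\nabla\bar m_\theta-\nabla m|\,dP_n\le2\int|\Pi\nabla\bar m_\theta-\nabla m|\,dP+\frac{C\log n}{nr_n^2}.$$

**Proof:** All denominators are at least $e^{-Cn^2}$. Replacing $\ell_t$ by $\max(\ell_t,e^{-n^3})$ therefore has an exponentially small effect.

After this replacement, $\log K$ is linear in $(h_t^{-2},\log\ell_t)$, with bounded coefficients. The normalized weights are Lipschitz in these parameters, and (6) is Lipschitz with constant $Cn^2$. The parameters range over intervals of length at most $n^3$. It suffices to choose one point of the set from each cube of side $n^{-8}$ that it meets, treating $\rho$ as a further coordinate.

For $0\le F\le M$, Bernstein's inequality shows that each of $\int F\,dP$ and $\int F\,dP_n$ is at most twice the other plus $CMt/n$, with probability at least $1-2e^{-t}$. Apply this on the subset with $t=C\log n$. ∎

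The next proof uses the $\chi^2$ distance between Gaussian-smoothed empirical and population measures, as in Goldfeld et al. (2020).

**Lemma A.3** *For each scale $b$ there is a random variable $\chi\ge0$ with $E\chi^2\le CN(b)/n$ such that the following holds. For all $\theta$ with $h_t\ge2b_t$ for every $t$, and for $P'\in\{P,P_n\}$,*
$$\int|\hat m_\theta-\bar m_\theta|^2dP'\le C\chi^2,\qquad \int|\nabla\hat m_\theta-\nabla\bar m_\theta|\,dP'\le C\Big(\frac\chi h+\frac{\chi^2}{h^2}\Big).$$
*The same bounds hold when the responses $Z_j$ are replaced by $m(X_j)$.*

**Proof:** Let $\varphi$ be the normal density with variances $b_t^2$, and put $f_s=\varphi*\mu_s$. Let $T$ be $1$, a coordinate of $Z$, or a coordinate of $m(X)$. Let $d_{s,T}(u)$ be the sample mean of $T1\{S=s\}\varphi(u-U)$ minus its expectation. Define
$$\chi^2=\sum_{s,T}\int\frac{d_{s,T}^2}{f_s}\,du+\sum_{Q:\,P(Q)>0}\frac{(P_n(Q)-P(Q))^2}{P(Q)} .$$
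We have $Ed_{s,T}^2(u)\le n^{-1}f_s(u)\sup_{u'}\varphi(u-u')$, where $u'$ ranges over the boxes of positive measure. The supremum has integral at most $CN(b)$. Hence $E\chi^2\le CN(b)/n$.

Write $\hat m_\theta=\rho\hat A/\hat D$ and $\bar m_\theta=\rho A/D$, where $\hat A$ and $\hat D$ are sample means. Put
$$\Delta=\big(|\hat A-A|+|\hat D-D|+h|\nabla(\hat A-A)|+h|\nabla(\hat D-D)|\big)/D .$$
Since $h_t\ge2b_t$, we can write $\phi_H=\psi*\varphi$ with $\psi$ Gaussian, $\psi\le C\phi_H$ and $h|\nabla\psi|\le C(1+\xi)\psi$. The errors in $\hat A$ and $\hat D$ have the form $\sum_{s'}\ell(s,s')\,\psi*d_{s',T}$, while $D=\sum_{s'}\ell(s,s')\,\psi*f_{s'}$. The Cauchy–Schwarz inequality gives
$$\Delta(x)^2\le\frac{C}{D(x)}\sum_{s',T}\int(1+\xi)^2e^{-\xi^2/2}\,\frac{d_{s',T}^2(u')}{f_{s'}(u')}\,du' .$$
By Lemma A.1(i), $\int\Delta^2d\tilde P\le C\chi^2$ for every admissible $\tilde P$. The same lemma gives $\int\bar\xi^2d\tilde P\le C$, where $\bar\xi(x)=\int\xi\,w(x,dx')$.

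We always have $|\hat m_\theta-\bar m_\theta|\le C\Delta$. Also $|\nabla A|+|\nabla D|\le CD\bar\xi/h$. Where $\Delta\le1/2$, the quotient rule therefore gives
$$|\nabla\hat m_\theta-\nabla\bar m_\theta|\le C\Delta(1+\bar\xi)/h .$$
The set $\{\Delta>1/2\}$ has $\tilde P$-mass at most $C\chi^2$, and there we use the bound $C/h^2$. This proves both inequalities for admissible measures, and in particular for $P$.

Finally, $P_n$ becomes admissible once the blocks with $P_n(Q)>2P(Q)$ are discarded. Their total mass is at most $2\chi^2$, and the bounds $C$ and $C/h^2$ apply on them. ∎

### A.2 The Cross-Validation Criterion

The following argument combines the quadratic-form method of Li (1987) with the cone argument of Stone (1977). It uses the Hanson–Wright inequality (Rudelson & Vershynin 2013). If $\varepsilon$ has independent centered coordinates bounded by 2, then for any matrix $M$, with probability at least $1-2e^{-t}$,
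$$|\varepsilon'M\varepsilon-E\varepsilon'M\varepsilon|\le C(\|M\|_F\sqrt t+\|M\|t).$$

**Lemma A.4** *If $g\ge\delta>0$, then $B(\hat\theta)+V(\hat\theta)=O_p(nR_n)$ for any sequence $(\kappa_n)$.*

**Proof:** Let $W=(\rho w_{ij})$, and rescale the covariates by $H^{-1}$. Fix $j$, and cover $\mathbb R^p$ by finitely many cones with apex $U_j$ and angular diameter at most $\pi/3$. Within one cone and one cell, order the indices $i\ne j$ by distance from $U_j$.

If $i'$ precedes $i$, then $|U_i-U_{i'}|\le|U_i-U_j|$, so $K(X_i,X_{i'})\ge K(X_i,X_j)$. The $l$th index thus has $w_{ij}\le1/l$. The column sums of $W$ are at most $C\log n$, and its row sums are at most one. Hence $\|W\|^2\le C\log n$.

Condition on the covariates. Put $\varepsilon_i=Z_i-m(X_i)$, and let $\beta$ be $I-W$ applied to $(m(X_i))_i$. Then
$$nCV(\theta)-|\varepsilon|^2=B(\theta)+2\langle(I-W)'\beta,\varepsilon\rangle+\langle\varepsilon,(W'W-W-W')\varepsilon\rangle .$$
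As $W$ has zero diagonal, the right side has conditional mean $B+\sum_{i,j}W_{ij}^2\sigma_j^2$. Here $\sigma_j^2=1-|g(X_j)|^2\in[\delta,1]$.

Apply the Hoeffding and Hanson–Wright inequalities to each response coordinate, with $t=C\log n$, on the subset given by Lemma A.2. With probability tending to one, the deviation from the mean is at most $C\log n\,(\sqrt B+\sqrt V)+C\log^2n$ for every $\theta$. Therefore
$$c(B+V)-C\log^2n\le nCV(\theta)-|\varepsilon|^2\le C(B+V)+C\log^2n .$$

For nonrandom $\theta$, the expectation of $B+\sum_{i,j}W_{ij}^2\sigma_j^2$ is $nE\int|\hat g_\theta^{(n-1)}-g|^2dP$. Compare $\hat\theta$ with a nonrandom parameter whose risk is at most $R_n$, and use Markov's inequality. ∎

**Lemma A.5** (i) *Replacing $K$ by $K^\alpha$, where $0<\alpha\le1$, does not increase $\sum_jw_{ij}^2$.*

(ii) *Assume (A1). For each $\eta>0$ there is $c_\eta>0$ with the following property. If $b\to0$ and $nb^k\to\infty$, then with probability at least $1-\eta-o(1)$,*
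$$\sum_{i,j}w_{ij}^2\ge c_\eta b^{-k}\quad\text{for all }\theta\text{ with }h\le2b\text{ and }\max_th_t\le\kappa h .$$

**Proof:** The function $\Phi(\alpha)=\log\sum_{j\ne i}K(X_i,X_j)^\alpha$ is convex. So $\Phi(2\alpha)-2\Phi(\alpha)$ is nondecreasing, which proves (i).

By (i), we may assume in (ii) that $2b\le h_t\le2\kappa b$. Let $n_i$ count the other observations in the block of $X_i$ at scale $b$, and put
$$D_i=\sum_{j\ne i}\exp\{-|U_i-U_j|^2/(8\kappa^2b^2)\}.$$
Then $\sum_jw_{ij}^2\ge cn_i/D_i^2$.

A finite measure has finite upper $k$-density outside a set of $k$-dimensional Hausdorff measure zero (Mattila 1995, Chapter 6). So there is a set $F$ with $\mu(F)>0$ such that every ball of radius $t$ centered in $F$ has mass at most $Ct^k$. For $U_i\in F$ this gives $E[D_i|X_i]\le Cnb^k$.

Let $M$ be a large constant. Except with probability $C/M$, at most $n\mu(F)/4$ indices have both $U_i\in F$ and $D_i>Mnb^k$. Since there are at most $Cb^{-k}$ blocks, at most $n(C/M+o(1))$ indices have $n_i<nb^k/M$. Hence, with probability at least $1-C/M-o(1)$, at least $n\mu(F)/2$ indices each contribute at least $c/(M^3nb^k)$. ∎

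### A.3 From the Fit to the Gradient

In this subsection (A1) and (A2) hold and $\max_th_t\le\kappa h$. Define
$$m_s=m(\cdot,s),\qquad D_s=\phi_H*\mu_s,\qquad D_*=\sum_sD_s,\qquad M_s=\phi_H*(m_s\mu_s)/D_s .$$
Let $w_s(u,du')=\phi_H(u-u')\mu_s(du')/D_s(u)$. The symbols $o_\mu$ and $O_\mu$ refer to convergence and boundedness in $\mu$-probability. By (A1)(iii), these are equivalent to the same notions under $\mu_s$.

We use two elementary facts. First, Lipschitz functions that agree $\mu$-almost everywhere have the same tangential gradient $\mu$-almost everywhere. This follows from the corresponding fact on $\mathbb R^{k_l}$. Second, for every bounded Borel tangent field $v$,
$$\sup\Big\{\Big|\int v\cdot\nabla\Psi\,d\mu_s\Big|:\ \operatorname{Lip}(\Psi)\le1,\ |\Psi|\le\eta\Big\}\to0\quad\text{as }\eta\to0 .\tag{7}$$
To see this, parametrize a graph by $\gamma$. Its contribution has the form $\int f\cdot\nabla(\Psi\circ\gamma)\,dz$, with $f$ an integrable vector field. Approximate $f$ in $L^1$ by a smooth compactly supported field and integrate by parts. Differentiation along general measures is studied by Alberti & Marchese (2016); only this simple case is needed here.

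**Lemma A.6** *As $h\to0$, for every cell $s$:*

(a) $D_s/D_*-e_s=o_\mu(1)$ *and* $M_s-m_s=O_\mu(h)$;

(b) $\Pi\nabla D_s/D_s=o_\mu(1/h)$ *and* $\Pi\nabla M_s-\nabla m_s=o_\mu(1)$;

(c) *if $H=hI$, then* $\|M_s-m_s\|_{L^2(\mu_s)}=o(h)$.

**Proof:** The first claim in (a) is Lemma A.1(ii) with all $\ell_t=1$ and $F=e_s$. From now on we apply that lemma with all $\ell_t=0$, and treat one coordinate of $m$ at a time. Since $|m_s(u')-m_s(u)|\le Ch\xi$, the ratio $(M_s-m_s)/h$ is bounded in $L^4(\mu_s)$. This completes (a).

For (b), let $v$ be a column of $\Pi$. Let $\psi_u(u')$ be either the constant $h$ or $m_s(u')-m_s(u)$, and define
$$\Lambda(u)=\frac1{D_s(u)}\int v(u')\cdot\nabla_{u'}\big[\phi_H(u-u')\psi_u(u')\big]\,\mu_s(du').$$
Then $\int|\Lambda|\,d\mu_s=\int v\cdot\nabla\Psi\,d\mu_s$, where
$$\Psi(u')=\int\operatorname{sign}\Lambda(u)\,\frac{\phi_H(u-u')\psi_u(u')}{D_s(u)}\,\mu_s(du).$$
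Differentiation under the integral is valid, because $\Psi$ has the form $m_s\Psi_1+\Psi_2$ with $\Psi_1,\Psi_2$ smooth. Lemma A.1(i) gives $|\Psi|\le Ch$ and $\operatorname{Lip}(\Psi)\le C$. By (7), $\int|\Lambda|\,d\mu_s\to0$.

Expanding the derivative,
$$\Lambda(u)=\int\big[v(u')\cdot\nabla\psi_u(u')-v(u')\cdot H^{-2}(u'-u)\,\psi_u(u')\big]\,w_s(u,du').$$
By Lemma A.1(ii) and the Cauchy–Schwarz inequality, we may replace $v(u')$ and $\nabla m_s(u')$ by their values at $u$, at a cost of $o(1)$ in $L^1(\mu_s)$.

The choice $\psi_u=h$ now gives the first claim in (b). The other choice gives
$$\Pi\int H^{-2}(u'-u)\big(m_s(u')-m_s(u)\big)\,w_s(u,du')=\nabla m_s(u)+o_\mu(1).$$
The left side equals $\Pi\nabla M_s+(M_s-m_s)\Pi\nabla D_s/D_s$. Its second term is $O_\mu(h)\,o_\mu(1/h)$, which completes (b).

For (c), write
$$m_s(u')-m_s(u)=\nabla m_s(u)\cdot(u'-u)+\operatorname{rem}(u,u').$$
By Lemma A.1(ii), $u'$ belongs to the same set $G_l$ as $u$ with $\Gamma$-probability tending to one. Differentiability along the graph then shows that $\operatorname{rem}/h\to0$ in $\Gamma$-probability. It is bounded by $C\xi$, so it also tends to zero in $L^1(\Gamma)$.

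The average of the linear term is $h^2\nabla m_s\cdot\nabla D_s/D_s$. This is $o_\mu(h)$ by (b), because $\nabla m_s$ is tangent. Thus $M_s-m_s=o_\mu(h)$, and the $L^4$ bound gives (c). ∎

**Lemma A.7** *For every $\epsilon>0$ there is $\eta>0$ such that*
$$\|\bar m_\theta-m\|_{L^2(P)}\le\eta\min(h,1)\quad\Longrightarrow\quad\int|\Pi\nabla\bar m_\theta-\nabla m|\,dP\le\epsilon .$$

**Proof:** Take a sequence of parameters with $\|\bar m_\theta-m\|_{L^2(P)}=o(\min(h,1))$. It suffices to find a subsequence along which the gradient error tends to zero.

Suppose that $h$ is bounded away from zero along a subsequence. By (6) and one more differentiation, $\bar m_\theta$ has uniformly bounded first and second derivatives. A further subsequence converges locally in $C^1$. Its limit equals $m$ almost everywhere, and so has the same tangential gradient. We may therefore assume that $h\to0$.

*The pooling of unlike cells is of order $h$.* Put
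$$\omega_{ss'}=\ell(s,s')\frac{D_sD_{s'}}{D_*^2},\qquad \omega_s=\sum_{s'}\omega_{ss'},\qquad \pi_{ss'}=\frac{\omega_{ss'}}{\omega_s}.$$
Then $\bar m_\theta(\cdot,s)=\rho\sum_{s'}\pi_{ss'}M_{s'}$. The hypothesis and Lemma A.6(a) give
$$z_s:=m_s-\rho\sum_{s'}\pi_{ss'}m_{s'}=O_\mu(h).$$
Because $\omega_{ss'}$ is symmetric,
$$\sum_s\omega_s\,m_s\cdot z_s=(1-\rho)\sum_s\omega_s|m_s|^2+\frac\rho2\sum_{s,s'}\omega_{ss'}|m_s-m_{s'}|^2 .$$
The left side is $O_\mu(h)$, and every term on the right is nonnegative. Moreover $D_s/D_*\to e_s>0$ in $\mu$-probability, and $m$ is not almost surely zero. It follows that
$$1-\rho=O(h),\qquad \ell(s,s')=O(h)\ \text{ unless }m_s=m_{s'}\ \mu\text{-almost everywhere}.\tag{8}$$

*Convergence in probability.* Since $\sum_{s'}\nabla\pi_{ss'}=0$,
$$\Pi\nabla\bar m_\theta(\cdot,s)=\rho\sum_{s'}\pi_{ss'}\Pi\nabla M_{s'}+\rho\sum_{s'}(M_{s'}-m_s)\,\Pi\nabla\pi_{ss'} .$$
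By (8), for each $s'$ either $m_{s'}=m_s$ almost everywhere or $\pi_{ss'}\le\ell(s,s')D_{s'}/D_s=O_\mu(h)$. By Lemma A.6(b), the first term therefore tends to $\nabla m_s$ in $\mu$-probability.

Lemma A.6 also gives $\Pi\nabla\pi_{ss'}=\pi_{ss'}\,o_\mu(1/h)$ and $\pi_{ss'}(M_{s'}-m_s)=O_\mu(h)$. So the second term is $o_\mu(1)$.

*Uniform integrability.* By (8) and the Lipschitz condition, $\ell(s,s')|\rho m(x')-m(x)|\le Ch(1+\xi)$ for almost every $x$ and every $x'$. Hence (6) gives
$$|\nabla\bar m_\theta(x)|\le\frac{C}{D_s(u)}\int(1+\xi)^2\phi_H(u-u')\,\mu(du')+\frac{\bar\xi(x)\,|\bar m_\theta(x)-m(x)|}{h}.$$
The last term tends to zero in $L^1(P)$, by the hypothesis and the Cauchy–Schwarz inequality.

In the first term, use $\mu\le\mu_s/t+\mu|_{\{e_s<t\}}$ for $t>0$. By Lemma A.1, the first part contributes a function bounded in $L^2(\mu_s)$ by $C/t$. The second contributes a function whose $L^1(\mu_s)$ norm is at most $C\mu\{e_s<t\}$, which tends to zero with $t$.

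The gradients are thus uniformly integrable, and convergence in probability implies convergence in $L^1(P)$. ∎
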